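# Recovering the shape matrix from spatial sign vectors by least squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

At an elliptical distribution, the spatial sign covariance matrix has the right eigenvectors but distorted eigenvalues. We show that, if the distribution has a density, the distortion is undone exactly by a linear equation whose coefficients are second and fourth moments of the signs. The shape matrix is therefore a least squares functional, and its inverse minimises a second quadratic loss. In dimension at least three, these are the only two orthogonally equivariant estimating equations based on a single sign that are linear in a nonzero power of the shape matrix. A centred form of the first equation has population condition number at most three for every dimension and shape, which gives a dimension-free error bound. The equation extends to Winsorised data. At the normal model, the asymptotic efficiency of the resulting bounded influence estimator tends to one with vanishing Winsorised fraction, uniformly in the dimension and the shape.

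*Keywords:* Efficiency, elliptical distribution, influence function, least squares, spatial sign vector

## 1. Introduction

Principal component analysis (PCA) uses eigenvectors to define the components and eigenvalues to decide how many to keep. The spatial sign covariance matrix (Locantore et al., 1999; Marden, 1999; Visuri et al., 2000) and its symmetrised version estimate the eigenvectors robustly. Their eigenvalues, however, are nonlinear functions of those of the shape matrix.

Taskinen et al. (2012) showed that both matrices have the same distortion, and proposed to remove it by a fixed point iteration with an expectation to be evaluated at each step. Dürre et al. (2016) proved that the eigenvalue map is injective, expressed it through one-dimensional integrals and inverted it numerically. An explicit inverse is known in the bivariate case (Dürre et al., 2015). In high dimension there are approximate corrections and expansions (Raninen and Ollila, 2022; Li et al., 2022; see also Elmerraji et al., 2026). One may also discard the eigenvalues and estimate robust scales of the scores in a second stage (Visuri et al., 2000).

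Tyler's (1987) estimator needs no correction, but it requires more observations than variables, and its objective function is not convex in the ordinary sense. This led Soloveychik and Wiesel (2014) to a semidefinite relaxation, which under convex constraints they showed to be tight asymptotically.

In this paper we ask whether the nonlinearity is necessary. Can the shape matrix be obtained from spatial signs by an exactly unbiased *linear* estimating equation? It can. If $s$ is the sign vector and $V$ is the shape matrix with trace one, then

$$E[ss^T]=\tfrac12\big(V+E[HVH]\big),\qquad H=I_p-2ss^T. \tag{1}$$

The sign covariance matrix is thus the midpoint of the shape matrix and its average reflection along the signs.

Two ingredients have a history. The scalar relation (4) below is, in other notation, a recurrence between integrals in the potential theory of ellipsoids (Chandrasekhar, 1969, Ch. 3). Deriving linear estimating equations by integration by parts is the idea of score matching for exponential families (Hyvärinen, 2005; Mardia et al., 2016), although the sign distributions do not form such a family. To our knowledge, the matrix equations, their uniqueness and the resulting estimators are new.

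Section 2 derives the equations and defines the estimators. Section 3 treats robustness and efficiency, and Section 4 contains closing remarks. All proofs are in the Appendix.

## 2. Shape estimation based on linear equations

### 2.1. Notation

The observations $x_1,\dots,x_n$ are independent and have a $p$-variate elliptical density, $p\ge2$, with centre $\mu$ and positive definite scatter matrix $\Sigma$. No moments are assumed. The shape matrix is $V=\Sigma/\operatorname{tr}\Sigma$. Its eigenvalues $\lambda_1,\dots,\lambda_p$ are the proportions of scatter explained by the principal components.

We write $x$ for either $x_1-\mu$ or $x_1-x_2$. In both cases $x$ has a centred elliptical density with shape $V$. Put

$$t=\|x\|^2,\qquad s=x/\|x\|,\qquad P=ss^T,\qquad S=E[P],$$

with $s=0$ if $x=0$. The two choices of $x$ give the spatial sign covariance matrix and its symmetrised version. Sample versions carry a hat and use the average, written ave, over the $x_i-\mu$ (known centre) or over the $x_i-x_j$, $i<j$ (symmetrised). In the eigenbasis of $V$, let

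$$\delta_i=E[s_i^2],\qquad \eta_{ij}=E[s_i^2s_j^2].$$

The $\delta_i$ are the eigenvalues of $S$.

For matrices, $\langle A,B\rangle=\operatorname{tr}(A^TB)$, $\|A\|$ is the Frobenius norm and $[A,B]=AB-BA$. For symmetric $A$, define

$$\mathcal Q_s(A)=[P,[P,A]]=PA+AP-2(s^TAs)P.$$

This is the orthogonal projection onto the matrices $sb^T+bs^T$ with $b\perp s$.

### 2.2. Linear equations for the shape matrix and its inverse

**Theorem 1.** *Under the model of Section 2.1,*

$$S=V-E[\mathcal Q_s(V)]. \tag{2}$$

*More generally, let $\rho=\rho(t)$ be a bounded Lipschitz function of $\log t$, and let $\chi=\rho(t)-t\rho'(t)$. Then*

$$E[\rho P]=E[\rho]\,V-E[\chi\,\mathcal Q_s(V)]. \tag{3}$$

Since $HVH=V-2\mathcal Q_s(V)$, equation (2) is the same as (1). The left side of (3) is a generalised spatial sign covariance matrix (Raymaekers and Rousseeuw, 2019). Its distortion depends on the unknown radial distribution, but (3) corrects it using only quantities that can be averaged over the data.

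**Corollary 1.** *Under the same model the following hold.*

*(a) For $i\ne j$, we have $\delta_j>2\eta_{ij}$ and*

$$\frac{\lambda_i}{\lambda_j}=\frac{\delta_i-2\eta_{ij}}{\delta_j-2\eta_{ij}}. \tag{4}$$

*(b) The matrix $V$ is the unique symmetric minimiser of $E[\ell(s,A)]$, where*

$$\ell(s,A)=(1-s^TAs)^2+\|(I_p-P)A(I_p-P)\|^2 .$$

*(c) The matrix $V^{-1}/\operatorname{tr}(V^{-1}S)$ is the unique symmetric minimiser of $E[\ell^*(s,A)]$, where*

$$\ell^*(s,A)=\tfrac{p-2}{2}\|As\|^2+(s^TAs)^2-\operatorname{tr}A .$$

The loss $\ell^*$ resembles the D-trace loss of Zhang and Zou (2014), with the added term $(s^TAs)^2$. Sign based estimators of the precision matrix, such as those of Lu and Feng (2025), treat $S$ as an approximation to $V$ for large $p$. Part (c) is exact in every dimension.

Written homogeneously in $A$, the two estimating functions are

$$\psi_+(s,A)=A-(\operatorname{tr}A)P-\mathcal Q_s(A),$$

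$$\psi_-(s,A)=\tfrac{p-2}{2}(PA+AP)+(s^TAs)(2P-I_p).$$

The next theorem shows that there are no others of this kind. It also covers equations that are affine in a trace-normalised parameter, because a constant term can be multiplied by $\operatorname{tr}A$.

**Theorem 2.** *Let $p\ge3$ and $\gamma\neq0$. Let $\psi(s,A)$ be a symmetric matrix valued function of a unit vector $s$ and a symmetric matrix $A$. Suppose that $\psi$ is linear in $A$, is not identically zero, and satisfies $\psi(Os,OAO^T)=O\psi(s,A)O^T$ for all orthogonal $O$. Then*

$$E_\Sigma[\psi(s,\Sigma^\gamma)]=0\quad\text{for all positive definite }\Sigma$$

*if and only if either $\gamma=1$ and $\psi$ is a multiple of $\psi_+$, or $\gamma=-1$ and $\psi$ is a multiple of $\psi_-$.*

The condition $p\ge3$ is needed. For $p=2$ the matrix $S$ is proportional to $\Sigma^{1/2}$, so $A-(\operatorname{tr}A)P$ is unbiased with $\gamma=1/2$.

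### 2.3. Estimators based on signs and on Winsorised data

Equation (2) is badly conditioned when $V$ is close to rank one. Centring $P$ removes the problem. Define the self-adjoint operator

$$\mathcal M(A)=A-E\big[[P-S,[P-S,A]]\big]=A-E[\mathcal Q_s(A)]+[S,[S,A]].$$

Since $S$ commutes with $V$, equation (2) gives

$$\mathcal M(V)=S. \tag{5}$$

The operator $\mathcal M$ depends only on the covariance matrix of $\operatorname{vec}P$. The bias of the sign covariance matrix can therefore be computed from its own sampling covariance.

**Theorem 3.** *For every $p\ge2$ and every shape $V$, all eigenvalues of $\mathcal M$ on the symmetric matrices lie in $[1/3,1]$.*

We define $\hat V$ by $\hat{\mathcal M}(\hat V)=\hat S$. Equivalently, $\hat V$ minimises the convex quadratic

$$L_n(A)=\operatorname{ave}\ell(s,A)+\|[\hat S,A]\|^2=\langle A,\hat{\mathcal M}(A)\rangle-2\langle A,\hat S\rangle+1 .$$

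The solution is unique, whatever the dimension, as soon as two of the signs are neither parallel nor orthogonal. Indeed, a nonzero $A$ in the kernel of $\hat{\mathcal M}$ satisfies $A=\mathcal Q_s(A)$ for every observed sign. Each sign then lies in the two-dimensional range of $A$ and has $s^TAs=0$, which leaves only two orthogonal lines.

The estimate $\hat V$ has trace one almost surely, but it need not be positive semidefinite. We write $\tilde V$ for any minimiser of $L_n$ over the positive semidefinite matrices of trace one.

To use the distances as well, fix a cutoff $c\ge0$ and put

$$\rho=t/\max(c,t),\qquad \chi=1\{t>c\},\qquad \alpha=E[\chi],\qquad S_c=E[\chi P]/\alpha ,$$

assuming $\alpha>0$. For $c>0$, this pulls the outer fraction $\alpha$ of the data back to the sphere of radius $\sqrt c$. The matrix $S_c$ commutes with $V$, so (3) gives

$$\mathcal M_c(V)=E[\rho P],\qquad \mathcal M_c(A)=E[\rho]A-E\big[\chi\,[P-S_c,[P-S_c,A]]\big]. \tag{6}$$

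We denote the solution of the sample version of (6) by $\hat V_c$. Thus $\hat V_0=\hat V$.

## 3. Robustness and efficiency properties

### 3.1. Contamination and influence functions

Theorem 3 leads to an error bound that involves neither the dimension nor the shape. In particular it applies when $p>n$. We have not optimised the constants.

**Theorem 4.** *Let $n\ge2$ observations be drawn from the model of Section 2.1, and let at most $\varepsilon n$ of them then be replaced by arbitrary points. For $0<\xi<1$, either version of $\tilde V$ satisfies, with probability at least $1-\xi$,*

$$\|\tilde V-V\|\le 240\sqrt{\log(2/\xi)/n}+180\,\varepsilon .$$

By the Hoffman–Wielandt inequality, the same bound holds for the Euclidean error in the ordered eigenvalues.

For the remaining results, $p$ and $V$ are fixed and $n\to\infty$.

**Theorem 5.** *Under the model of Section 2.1, let $c\geq 0$ be such that $\alpha>0$. With known centre, the influence function of $\hat V_c$ at the centred point $x$ is the bounded function*

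$$\Phi_c(x)=\mathcal M_c^{-1}\big(\rho\,(P-V)+\chi\,[P-S_c,[P,V]]\big). \tag{7}$$

*For the symmetrised estimator, the influence function at $x_1$ is $2E_{x_2}[\Phi_c(x_1-x_2)]$. In both cases $\sqrt n(\hat V_c-V)$ is asymptotically normal, with mean zero and the covariance of the influence function. If $c>0$, the limit is unchanged when $c$ is replaced by a consistent estimate of it.*

The cutoff may therefore be a sample quantile of the squared pairwise distances, provided the population quantile is unique. The symmetrised estimator is then location and scale invariant and orthogonally equivariant.

### 3.2. Asymptotic efficiencies

At $V=I_p/p$, formula (7) gives $\Phi_0=\frac{p+2}{p}(P-I_p/p)$, which is the influence function of Tyler's trace-normalised estimator. Away from sphericity, linearity has a cost. In the bivariate case it can be computed exactly.

**Corollary 2.** *Let $p=2$, let $\lambda_1>\lambda_2$, and let the centre be known. Put $r=(\sqrt{\lambda_1}-\sqrt{\lambda_2})/(\sqrt{\lambda_1}+\sqrt{\lambda_2})$. Relative to the estimator obtained from $\hat S$ by inverting the eigenvalue map, the asymptotic relative efficiency (ARE) of $\hat V$ is*

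$$\frac{1+r^2}{1+4r^2}\ \text{ for the eigenvectors},\qquad \frac{(1-r^2)^2}{1+r^2}\ \text{ for the eigenvalues}.$$

Table 1: The AREs of Corollary 2, valid for every bivariate elliptical density.

| $\lambda_1/\lambda_2$ | 2 | 4 | 9 | 25 |
|---|---|---|---|---|
| Eigenvectors | 0.921 | 0.769 | 0.625 | 0.520 |
| Eigenvalues | 0.915 | 0.711 | 0.450 | 0.214 |

The benchmark in Table 1 is itself inefficient. Magyar and Tyler (2014) showed that the efficiency of its eigenvectors tends to zero as $\lambda_1/\lambda_2\to\infty$. At the normal model, Winsorising a small fraction of the data avoids both losses, and the equation remains linear.

**Theorem 6.** *There is an absolute constant $K$ with the following property. Let the observations be normal, with any $p\ge2$ and any shape $V$, and let $c\ge0$. Let $\theta$ be a real function on the symmetric matrices of trace one that is differentiable at $V$ with nonzero derivative. Let $\hat V_{Cov}$ be the sample covariance matrix divided by its trace. Then, for either version of $\hat V_c$,*

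$$ARE\big(\theta(\hat V_c),\theta(\hat V_{Cov})\big)\ \ge\ 1-K\sqrt\alpha\,\operatorname{tr}(V^2).$$

Since $\operatorname{tr}(V^2)\le1$, the efficiency tends to one as $\alpha\to0$, uniformly in $p$, $V$ and $\theta$. This includes a simple smallest eigenvalue of a badly conditioned shape matrix, and its eigenvector.

Taking $c=0$ shows that the pure sign estimator is also nearly efficient when no component dominates. For it, the order $\operatorname{tr}(V^2)$ cannot be improved, because with known centre the efficiency at $V=I_p/p$ is $1-2/(p+2)$.

## 4. Conclusions

The eigenvalues of the spatial sign covariance matrix determine the shape only through a nonlinear map. Once fourth moments of the signs are included, the relation becomes linear, and both the shape matrix and its inverse minimise convex quadratic losses. Linear constraints on either matrix then lead to linear equations again.

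The pure sign estimator is defined for $p>n$ and has a dimension-free error bound, but it can be inefficient when one component dominates. Its Winsorised version combines Fisher consistency and bounded influence with uniformly high efficiency at the normal model. We have not studied the efficiency of the Winsorised version under heavy tails.

## Appendix: proofs of the results

By orthogonal equivariance we take $V=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$. The law of $x$ is then invariant under sign changes of the coordinates. We write $g$ for a standard normal vector, so that $s$ has the law of $V^{1/2}g/\|V^{1/2}g\|$.

**Proof of Theorem 1.** Fix $i\ne j$, let $W=e_ie_j^T-e_je_i^T$, and put $x(\tau)=\exp(\tau VW)x$. We have

$$\exp(\tau VW)=V^{1/2}\exp(\tau V^{1/2}WV^{1/2})V^{-1/2},$$

and the middle factor is orthogonal. Hence $x(\tau)$ has the same law as $x$. Along this flow,

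$$\dot x_i=\lambda_ix_j,\qquad \dot x_j=-\lambda_jx_i,\qquad \dot t=2(\lambda_i-\lambda_j)x_ix_j .$$

Let $f(x)=\rho(t)x_ix_j/t=\rho(t)s_is_j$. Both $\log t$ and $s$ are Lipschitz in $\tau$, uniformly in $x\neq0$, and therefore so is $f(x(\tau))$. This function is almost surely differentiable at $\tau=0$, because $t$ has a density. As $E[f(x(\tau))]$ is constant, dominated convergence gives

$$E[\rho\,(\lambda_is_j^2-\lambda_js_i^2)]=2(\lambda_i-\lambda_j)E[\chi\, s_i^2s_j^2]. \tag{8}$$

This holds trivially for $j=i$. Summing over $j$ and using $\sum\lambda_j=\sum s_j^2=1$, we get

$$E[\rho\,(\lambda_i-s_i^2)]=E[2\chi\,s_i^2(\lambda_i-s^TVs)].$$

This is the $i$th diagonal entry of (3). The off-diagonal entries vanish by sign symmetry. Taking $\rho=1$ gives (2). ∎

**Proof of Corollary 1.** Put

$$G(y)=\prod_k(1+\lambda_ky)^{-1/2},\qquad h_i(y)=\frac{\lambda_i}{2(1+\lambda_iy)}.$$

Proposition 3 of Dürre et al. (2016) states that

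$$\delta_i=\int_0^\infty h_iG\,dy,\qquad \eta_{ij}=\int_0^\infty y\,h_ih_jG\,dy\quad(i\ne j). \tag{9}$$

Subtracting, we obtain

$$\delta_i-2\eta_{ij}=\lambda_ib_{ij},\qquad b_{ij}=b_{ji}=\frac12\int_0^\infty\frac{G(y)\,dy}{(1+\lambda_iy)(1+\lambda_jy)}>0, \tag{10}$$

which proves (a).

For (b), note that $\ell(s,A)=\|A-\mathcal Q_s(A)-P\|^2$ and $\mathcal Q_s(P)=0$. The gradient is $2(A-\mathcal Q_s(A)-P)$, whose mean vanishes at $V$ by (2).

For (c), take $\rho=1$ in (8), divide by $\lambda_i\lambda_j$ and sum over $j$. The result is

$$\operatorname{tr}(V^{-1}S)=(p-2)\delta_i/\lambda_i+2E[s_i^2\,s^TV^{-1}s].$$

With sign symmetry, this says that $E[\psi_-(s,V^{-1})]=0$. The gradient of $\ell^*$ is $\psi_-(s,A)+(s^TAs-1)I_p$, so its mean vanishes at $V^{-1}/\operatorname{tr}(V^{-1}S)$.

The quadratic part of each expected loss is at least $E[(s^TAs)^2]$, which is positive for $A\ne0$. Both minimisers are therefore unique. ∎

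**Proof of Theorem 2.** Sufficiency was proved above. For necessity, fix $s$. Under the orthogonal maps that fix $s$, the symmetric matrices split into three invariant subspaces:

- the span of $P$ and $I_p$, on which the action is trivial;
- the range of $\mathcal Q_s$;
- the traceless symmetric matrices on $s^\perp$.

For $p\ge3$ the last two are nontrivial, inequivalent and absolutely irreducible. By Schur's lemma the equivariant linear maps form a space of dimension $4+1+1=6$. Hence

$$\psi=a_1A+a_2(PA+AP)+a_3(s^TAs)P+a_4(\operatorname{tr}A)P+a_5(s^TAs)I_p+a_6(\operatorname{tr}A)I_p,$$

as these six maps are linearly independent. Equivariance makes the coefficients independent of $s$.

*Case $\gamma>0$.* By dominated convergence, unbiasedness extends to nonzero singular $\Sigma$. Take $\Sigma=\operatorname{diag}(I_k,0)$ with $k=1,2$. The last diagonal entry gives $a_5+ka_6=0$, so $a_5=a_6=0$. The first then gives $a_1+a_4+(2a_2+a_3)/k=0$. Therefore

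$$\psi=a_1\big(A-(\operatorname{tr}A)P\big)+a_2\mathcal Q_s(A).$$

Next take $\Sigma=\operatorname{diag}(I_k+\epsilon B,0)$, with $k=2,3$ and $B\ne0$ symmetric and traceless, and work in the upper $k\times k$ block. For $s$ uniform on the sphere in $\mathbb R^k$, we have $E[\mathcal Q_s(B)]=2B/(k+2)$. So (2) gives $kS=I_k+\epsilon kB/(k+2)+o(\epsilon)$. The terms of order $\epsilon$ in $E[\psi(s,\Sigma^\gamma)]=0$ yield

$$a_1\{\gamma(k+2)-k\}+2\gamma a_2=0,\qquad k=2,3 .$$

Subtracting the two equations gives $a_1(\gamma-1)=0$. If $a_1=0$, then $a_2=0$ and $\psi=0$. Thus $\gamma=1$, $a_2=-a_1$ and $\psi=a_1\psi_+$.

*Case $\gamma=-\beta<0$.* Take $\Sigma=\operatorname{diag}(I_k,\epsilon I_{p-k})$, multiply the equation by $\epsilon^\beta$ and let $\epsilon\to0$. We obtain

$$a_1\operatorname{diag}(0,I_{p-k})+(p-k)\{a_4\operatorname{diag}(I_k/k,0)+a_6I_p\}=0,\qquad k=1,2 .$$

So $a_1=a_4=a_6=0$. The trace of the unbiasedness equation now gives $2a_2+a_3+pa_5=0$.

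Take $\Sigma=\operatorname{diag}(1,\dots,1,\tau)$ and put $\omega=\tau^{-\beta}$. After eliminating $a_2$ and dividing by $p-1$, the last diagonal entry reads

$$a_3(1-\omega)\eta_{1p}+a_5(\delta_1-\omega\delta_p)=0 . \tag{11}$$

If $a_5=0$, then $a_3=a_2=0$. Hence $a_5\ne0$.

Suppose that $\beta<1$, and choose $b\in(\beta,1)$. Then

$$\eta_{1p}\le\delta_p\le\tau^bE\big[\{g_p^2/(g_1^2+g_2^2)\}^b\big],$$

and the expectation is finite. Letting $\tau\to0$ in (11) gives $a_5/(p-1)=0$, a contradiction. So $\beta\ge1$.

Now let $\tau\to\infty$. By monotone convergence, $\tau\delta_1\to E[g_1^2/g_p^2]=\infty$. By (4),

$$\tau(\delta_1-2\eta_{1p})=\delta_p-2\eta_{1p}\in(0,1].$$

Thus $2\eta_{1p}/\delta_1\to1$, while $\omega\delta_p/\delta_1\le1/(\tau\delta_1)\to0$. Dividing (11) by $\delta_1$ gives $a_3=-2a_5$. With this value, (11) becomes $(1-\omega\tau)(\delta_1-2\eta_{1p})=0$ for all $\tau$. Hence $\beta=1$ and $\psi=-a_5\psi_-$. ∎

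**Proof of Theorem 3.** For symmetric $A=(a_{ij})$,

$$\|A\|^2-\langle A,\mathcal M(A)\rangle=E\|[P-S,A]\|^2\ge0,$$

which gives the upper bound. Use $\|[P,A]\|^2=2\{s^TA^2s-(s^TAs)^2\}$ and sign symmetry to write

$$E\|[P-S,A]\|^2=2\sum_{i<j}\eta_{ij}(a_{ii}-a_{jj})^2+2\sum_{i<j}m_{ij}a_{ij}^2, \tag{12}$$

where $m_{ij}=\delta_i+\delta_j-4\eta_{ij}-(\delta_i-\delta_j)^2$.

For the first sum, let $h=\sum_ih_i=-G'/G$. Then $\sum_{i<j}h_ih_j(a_{ii}-a_{jj})^2\le h\sum_ih_ia_{ii}^2$. Integration by parts gives

$$\int_0^\infty yh_ihG\,dy=\int_0^\infty(yh_i)'G\,dy\le\int_0^\infty\frac{\lambda_i\,dy}{2(1+\lambda_iy)^{5/2}}=\frac13 .$$

By (9), the first term on the right of (12) is at most $\frac23\sum_ia_{ii}^2$.

For the second sum, drop from $G$ in (10) all factors other than the $i$th and $j$th. This gives

$$b_{ij}\le\frac12\int_0^\infty\{(1+\lambda_iy)(1+\lambda_jy)\}^{-3/2}dy=(\sqrt{\lambda_i}+\sqrt{\lambda_j})^{-2}.$$

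Write $b_{ij}=u(\sqrt{\lambda_i}+\sqrt{\lambda_j})^{-2}$ with $0<u\le1$, and $r=(\sqrt{\lambda_i}-\sqrt{\lambda_j})/(\sqrt{\lambda_i}+\sqrt{\lambda_j})$. By (10),

$$m_{ij}=(\lambda_i+\lambda_j)b_{ij}-(\lambda_i-\lambda_j)^2b_{ij}^2=(1-r^2)\frac u2+r^2u(1-u)\le\frac12 .$$

So (12) is at most $\frac23\|A\|^2$. ∎

**Proof of Theorem 4.** Let $P\otimes P$ be the operator $A\mapsto\langle P,A\rangle P$, and let $T=E[P\otimes P]$. Then

$$\mathcal M(A)=A-SA-AS+2T(A)+[S,[S,A]],$$

and likewise for the sample versions. Let $d$ be the larger of $\|\hat S-S\|$ and the Hilbert–Schmidt norm of $\hat T-T$.

For symmetric $X$, the operator $A\mapsto[X,A]$ has norm at most $\lambda_{\max}(X)-\lambda_{\min}(X)$. This is at most $1$ for $S$ and $\hat S$, and at most $\sqrt2d$ for their difference. Hence $\hat{\mathcal M}-\mathcal M$ has operator norm at most $(4+2\sqrt2)d\le7d$. By (5), $\|\hat S-\hat{\mathcal M}(V)\|\le8d$.

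Put $D=\tilde V-V$. Optimality of $\tilde V$ gives $\langle\hat{\mathcal M}(\tilde V)-\hat S,D\rangle\le0$. With Theorem 3, it follows that

$$(\tfrac13-7d)\|D\|^2\le\langle\hat{\mathcal M}(D),D\rangle\le8d\|D\|.$$

If $d\le1/42$, then $\|D\|\le48d$. Otherwise $\|D\|\le\sqrt2\le60d$.

It remains to bound $d$. Both $P$ and $P\otimes P$ have norm at most one, and any two values of either are at most $\sqrt2$ apart. Before contamination, each of the two errors has mean square at most $2/n$, by the variance bound for U-statistics of order at most two. Changing one observation changes each error by at most $2\sqrt2/n$.

By McDiarmid's inequality, with probability at least $1-\xi$ both errors are at most $\sqrt{2/n}+2\sqrt{\log(2/\xi)/n}$. Contamination adds at most $2\sqrt2\varepsilon$. Thus $d\le4\sqrt{\log(2/\xi)/n}+3\varepsilon$. ∎

**Proof of Theorem 5.** We have $\rho\ge\chi$ and

$$\mathcal M_c(A)=E[\rho]A-E[\chi\mathcal Q_s(A)]+\alpha[S_c,[S_c,A]].$$

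Hence $\langle A,\mathcal M_c(A)\rangle\ge E[\chi(s^TAs)^2]>0$ for $A\ne0$. The solution of (6) is therefore locally a smooth function $J$ of the vector $m(c)$ of means of the bounded variables $\rho$, $\rho P$, $\chi$, $\chi P$ and $\chi P\otimes P$.

Under contamination at $x$, the derivative of $S_c$ is $\chi(P-S_c)/\alpha$. Using (3) and $[S_c,V]=0$, the derivative of $E[\rho P]-\mathcal M_c(V)$ with $V$ held fixed is

$$\rho(P-V)+\chi\mathcal Q_s(V)-\chi[S_c,[P,V]].$$

This proves (7). The symmetrised formula follows by differentiating the product measure. Asymptotic normality follows from the central limit theorem for averages or U-statistics and the delta method.

Finally, let $\hat c\to c>0$ in probability. Each entry of the five variables above is a fixed bounded function times a bounded function that is monotone in the cutoff. These entries form VC-subgraph classes, and they are $L^2$-continuous in the cutoff because $t$ has a density. The corresponding empirical processes and U-processes are therefore asymptotically equicontinuous (van der Vaart and Wellner, 1996, Sec. 2.6; Nolan and Pollard, 1988). So

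$$\hat m(\hat c)-m(\hat c)=\hat m(c)-m(c)+o_P(n^{-1/2}).$$

By Theorem 1, $J(m(c'))=V$ for all $c'$ near $c$. Expanding $J$ around $m(\hat c)$ gives $\hat V_{\hat c}=\hat V_c+o_P(n^{-1/2})$. ∎

**Proof of Corollary 2.** Represent the traceless part of a symmetric matrix $X$ by the complex number $X_{11}-X_{22}+2\mathrm iX_{12}$. Then $P$ corresponds to $z=(s_1+\mathrm is_2)^2$. This variable has density $(1-r^2)/|z-r|^2$ with respect to the uniform law on the circle (Kent and Tyler, 1988), so $E[f(z)]=f(r)$ for every polynomial $f$.

If $f(r)=0$, then $E[f(z)^2]=0$, and the real and imaginary parts of $f(z)$ are uncorrelated with equal variance. For $f=(z-r)(a-bz)$ with $a,b$ real, this variance is

$$\tfrac12(1-r^2)(a^2+b^2). \tag{13}$$

The matrices $S$ and $V$ correspond to $r$ and $2r/(1+r^2)$. If $X,Y,A$ correspond to $\zeta_1,\zeta_2,\zeta_3$, then $[X,[Y,A]]$ corresponds to $(\zeta_1\cdot\zeta_2)\zeta_3-(\zeta_1\cdot\zeta_3)\zeta_2$, where the dot is the planar inner product. It follows that $\mathcal M$ multiplies traceless matrices by $(1+r^2)/2$. The real and imaginary parts of (7) are then

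$$\frac{2\operatorname{Re}\{(z-r)(1-rz)\}}{(1+r^2)^2},\qquad\frac{2\operatorname{Im}\{(z-r)(1+2r^2-rz)\}}{(1+r^2)^2}.$$

By (13), their variances are $2(1-r^2)/(1+r^2)^3$ and $2(1-r^2)(1+4r^2)/(1+r^2)^3$.

The inversion estimator corresponds to $2\hat z/(1+|\hat z|^2)$, where $\hat z=\operatorname{ave}z$. By the delta method, its two asymptotic variances are $2(1-r^2)^3/(1+r^2)^4$ and $2(1-r^2)/(1+r^2)^2$. To first order, the real part determines the eigenvalues and the imaginary part the eigenvectors. Taking ratios completes the proof. ∎

**Proof of Theorem 6.** After rescaling $c$, we may write $x=V^{1/2}g$. Put $\nu=\|V\|$. Below, $\|\cdot\|_k$ is the $L^k$ norm and $K_1,K_2,\dots$ are absolute constants. We use the standard bound $\|g^TBg\|_8\le K_1(\|B\|+|\operatorname{tr}B|)$, and its centred form $\|t-1\|_8\le K_1\nu$.

*Reduction.* Let $\varphi=\langle\nabla\theta(V),\Phi_c(x)\rangle$. Let $\Pi$ be the $L^2$ projection onto the centred quadratic forms in $g$, which are the scores for $\Sigma$. Both shape functionals are Fisher consistent at all centred normal laws. Differentiating in $\Sigma$ shows that their influence functions have the same covariance with every score. The influence function of $\theta(\hat V_{Cov})$ is itself a score, so it equals $\Pi\varphi$.

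With known centre, the asymptotic variance of $\theta(\hat V_c)$ is $\|\varphi\|_2^2$. In the symmetrised case $g=(g'-g'')/\sqrt2$ with $g',g''$ independent standard normal vectors, and the variance is

$$4\,\|E[\varphi\mid g']\|_2^2=\sum_k2^{2-k}\|\varphi_k\|_2^2,$$

where $\varphi_k$ is the Hermite component of degree $k$. Since $\varphi$ is even and centred, only $k\ge2$ occurs, and the sum is at most $\|\varphi\|_2^2$.

In both cases, $1-ARE$ is thus at most the squared sine of the angle between $\varphi$ and the score space. For every nonzero score $q$ and every real $a$, it follows that

$$1-ARE\le\|a\varphi-q\|_2^2/\|q\|_2^2 . \tag{14}$$

*The form of $\varphi$.* Since $\mathcal M_c$ is self-adjoint,

$$\varphi=\big\langle D,\ \rho(P-V)+\chi[P-S_c,[P,V]]\big\rangle$$

for a symmetric matrix $D$. The second argument has trace zero, so we may add a multiple of $I_p$ to $D$ to make $\langle D,V\rangle=0$. Put $C=V^{1/2}DV^{1/2}$ and $q=g^TCg$. Then $\operatorname{tr}C=0$, so $q$ is a score with $\|q\|_2^2=2\|C\|^2$. Also $C\neq0$, because $\Pi\varphi\ne0$.

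Let $\sigma_i\in[0,1]$ be the diagonal entries of $S_c$. Expanding the commutators gives

$$\varphi=\frac{q+\chi R}{\max(c,t)},\qquad R=g^TC'g-2q\,s^TVs,$$

where

$$C'_{ij}=C_{ij}\{\lambda_i+\lambda_j+(\sigma_i-\sigma_j)(\lambda_i-\lambda_j)\}.$$

We have $\|C'\|\le3\nu\|C\|$, $|\operatorname{tr}C'|\le2\nu\|C\|$ and $s^TVs\le\nu$. Consequently $Z=|R|+|t-1|\,|q|$ satisfies

$$\|Z\|_4\le K_2\,\nu\,\|q\|_2 . \tag{15}$$

*Case $c\ge1$.* Here $c\varphi-q=\chi\{cR-(t-c)q\}/t$, so $|c\varphi-q|\le\chi Z$. Hölder's inequality and (15) give $\|c\varphi-q\|_2\le K_2\alpha^{1/4}\nu\|q\|_2$. The claim follows from (14).

*Case $c<1$.* The variable $Y=t-1$ is centred, with variance $2\nu^2$ and fourth cumulant $48\sum\lambda_i^4$. Hence $E[Y^4]\le15E[Y^2]^2$. By the Cauchy–Schwarz and Hölder inequalities,

$$\alpha\ge\Pr(Y>0)\ge\frac{(E|Y|)^2}{4E[Y^2]}\ge\frac{E[Y^2]^2}{4E[Y^4]}\ge\frac1{60}.$$

It therefore suffices to prove that $1-ARE\le K_3\nu^2$. For $\nu>1/16$ this holds with $K_3=256$.

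If $\nu\le1/16$, then every $\lambda_i\le1/16$, and concavity of the logarithm gives

$$E[e^{-yt}]=\prod_i(1+2y\lambda_i)^{-1/2}\le(1+y/8)^{-8}.$$

So $E[t^{-4}]=\frac16\int_0^\infty y^3E[e^{-yt}]\,dy\le K_4$. Since $|\max(c,t)-1|\le|t-1|$, we have $|\varphi-q|\le Z/t$. By (15), $\|\varphi-q\|_2\le K_4^{1/4}K_2\nu\|q\|_2$, and (14) completes the proof. ∎
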